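# Optimal Paths in the Mountain Pass Problem for Vector-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The mountain pass problem for $f:\mathbb R^n\to\mathbb R^m$ asks for a compact connected set, joining two given points, whose Pareto maximal frontier is minimal in Kuroiwa's order. We study whether this set can be chosen to be a path. Suppose that $f$ is real-analytic, and that it is either coercive or satisfies the geometrical and Palais–Smale conditions of Bednarczuk, Miglierina and Molho. We prove that the problem has an exact solution which is a piecewise analytic arc of finite length, and that such solutions approximate every other solution in the set order. For polynomial maps on a ball, the length can be bounded in terms of the radius, the degree and the dimensions alone. With two analytic objectives, every optimal frontier is the frontier of such an arc. With three this fails: a polynomial map can have optimal frontiers that no path realizes.

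**Keywords** Minimax · Optimal path · Vector optimization · Set-valued optimization · O-minimal structure

**Mathematics Subject Classifications (2020)** 49J53 · 49K35 · 90C29 · 03C64

## 1 Introduction

The mountain pass theorem [1] obtains a critical value of a functional by minimizing its maximum over the paths that join two points. In finite dimensions one often replaces paths by compact connected sets, which behave better under limits. A minimizer may then be very far from a path, although in applications the optimal path is often the object of interest (see [11]).

For vector-valued functions, critical points in the sense of Smale [15] were obtained by minimax methods in [7, 12]. Bednarczuk, Miglierina and Molho [3] made the minimax problem itself an object of study. Given $f:\mathbb R^n\to\mathbb R^m$ and two distinct points $x_1,x_2$, let $\Gamma$ be the family of compact connected sets containing both points. Let $\Phi(K)=\operatorname{Max}f(K)$ be the Pareto maximal frontier of $f(K)$. Their problem is

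$$\mathcal S\text{-}\min_{K\in\Gamma}\ \Phi(K), \tag{MinMax}$$

where frontiers are compared by a set order of Kuroiwa [10]. Under a geometrical condition, they show that the closure of the frontier of any solution contains a critical value. Under a stronger geometrical condition and a Palais–Smale condition, they obtain a critical point as a limit of points on solutions of perturbed problems. The shape of the solutions is not investigated there.

In this work we ask whether (MinMax) has a solution that is a path.

For a coercive analytic scalar function the answer is immediate. The optimal level is a number, its sublevel set is semianalytic, and the components of that set are path connected. In the vector case the optimal level is a subset of $\mathbb R^m$, and analyticity does not make it regular. We exhibit a polynomial map $\mathbb R^3\to\mathbb R^3$, satisfying the hypotheses of [3, Theorem 6.4], with an optimal frontier that contains a $\sin(1/x)$-curve and is the frontier of no path (Example 5.2). Compactness arguments may therefore return a wild solution, and a regular one has to be constructed.

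Our main result, Theorem 6.3, gives this construction for any number of objectives. Let $f$ be real-analytic, and let it be coercive or satisfy the hypotheses of [3, Theorem 6.4]. Then some piecewise analytic arc of finite length is an exact solution, in competition with all compact connected sets. Such solutions approximate every solution, and for $m=2$ they realize every optimal frontier. For polynomial maps on a ball we also bound the length independently of the coefficients (Corollary 6.4). The proofs work in any o-minimal structure. Smoothness alone is not enough (Example 5.3).

The construction starts from the values of the local Pareto minimizers. We show that their chains have bounded length, so that they split into finitely many layers of incomparable values. We then treat the layers from the top down. Each round fixes finitely many passes and finitely many arcs of values, which every later improvement must retain.

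The bound on chains is related to finiteness results for multiparameter persistence [2, 14]; we prove it directly. We also borrow the weighted hypervolume of [16], the pseudogradients of [13] and, for two objectives, the sweeping idea behind Canny's roadmaps [4]. For length bounds in real algebraic sets see [6]. To our knowledge, neither the existence of optimal paths for (MinMax) nor the difference between two and three objectives has been considered before.

## 2 Notations and Preliminaries

We write $y\le y'$ if $y'-y\in\mathbb R^m_+$, and $y\ll y'$ if $y'-y\in\operatorname{int}\mathbb R^m_+$. We put $e=(1,\dots,1)$ and denote by $\mathbb B_R$ the closed ball of radius $R$ about the origin. The sets of maximal and weakly maximal points of $S\subset\mathbb R^m$ are $\operatorname{Max}S$ and $\operatorname{WMax}S$. A *continuum* is a nonempty compact connected set. The continua contained in a compact set form a compact space for the Hausdorff distance.

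Throughout, $f$ is continuous. For $K,K'\in\Gamma$ we write

$$K'\preceq K\iff \Phi(K')\subset\Phi(K)-\mathbb R^m_+\iff f(K')\subset f(K)-\mathbb R^m_+ .$$

The second equivalence holds because every point of a compact set lies below a maximal one.

**Definition 2.1** (see [3, 10]) A set $\hat K\in\Gamma$ is a *solution* of (MinMax) if $K\in\Gamma$ and $K\preceq\hat K$ imply $\hat K\preceq K$, that is, $\Phi(K)=\Phi(\hat K)$. Solutions in $\Gamma_X=\{K\in\Gamma:K\subset X\}$ are defined in the same way.

We call $f$ *coercive* if $\max_i f_i(x)\to+\infty$ as $\|x\|\to\infty$. For $f\in C^1$, let $s_f(x)$ be the distance from $0$ to the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. The point $x$ is *critical* if $s_f(x)=0$. The hypotheses of [3, Theorem 6.4] are the following.

- **(G′)** There is $\gamma>0$ such that $\operatorname{WMax}f(K)\subset f(x_j)+\gamma e+\mathbb R^m_+$ for all $K\in\Gamma$ and $j=1,2$.
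- **(PS)** Every sequence along which $f$ is bounded from below and $s_f\to0$ has a convergent subsequence.

For a nonempty compact set $A$ we put

$$\omega(A)=\int_{f(A)-\mathbb R^m_+}\exp(y^1+\dots+y^m)\,dy .$$

If $f(A')\subset f(A)+\delta e-\mathbb R^m_+$, then $\omega(A')\le\exp(m\delta)\,\omega(A)$. Hence $\omega$ is continuous for the Hausdorff distance. Moreover,

$$f(A')-\mathbb R^m_+\subsetneq f(A)-\mathbb R^m_+\ \Longrightarrow\ \omega(A')<\omega(A), \tag{1}$$

because the difference of the two sets contains a small box.

### 2.1 Definable Sets

We fix an o-minimal structure on the real field. The two examples to keep in mind are the semialgebraic sets and the globally subanalytic sets. In the second, the restriction of an analytic map to a closed ball is definable, and definable arcs are analytic away from finitely many points. We use the following standard facts [5, 8, 9].

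- **(D1)** A definable set has finitely many connected components, and they are definable. Two points of one component are joined in it by a definable arc. Compact definable sets are triangulable, hence locally path connected.
- **(D2)** Definable sets have finite partitions into $C^1$ cells, and closed ones have $C^1$ Whitney stratifications, compatible with finitely many given definable subsets. If $S\ne\emptyset$, then $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- **(D3)** Definable set-valued maps with nonempty values have definable selections. Definable functions of one variable are piecewise $C^1$ and piecewise monotone.
- **(D4)** (Hardt's theorem) The image of a continuous definable map has a finite definable partition such that, over each part, the map is definably homeomorphic to a product projection. The homeomorphisms can be chosen compatible with finitely many given definable subsets of the domain.

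A collection of sets is *uniform* if it is contained in a definable family. Maps are identified with their graphs.

- **(D5)** The components of the members of a definable family form a definable family. First-order definitions, cell decompositions, triangulations, trivializations and the choice of connecting arcs can be carried out uniformly: if the data range over uniform collections, so do the resulting sets, and their number is bounded. The arcs of a uniform collection contained in a fixed ball have bounded length.

The last assertion follows from the Cauchy–Crofton formula.

## 3 A Finiteness Principle for Chains

A *chain* in $\mathbb R^m$ is a set totally ordered by $\le$. It is *strict* if any two of its elements are related by $\ll$. An *increasing curve* is a nonconstant definable $C^1$ map $c:(0,1)\to\mathbb R^m$ with $c'\ge0$. It is *strictly increasing* if $c'\gg0$.

We show that long chains in a definable set force an increasing curve. We first need two lemmas on hypersurfaces.

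**Lemma 3.1** *Let $H\subset\mathbb R^k$, $k\ge2$, be closed and definable, of dimension $k-1$. Suppose that through each point $y$ of a dense subset of $H$ there passes a $C^1$ hypersurface, contained in $H$, with a unit normal at $y$ in $\mathbb R^k_+$. Then $H$ contains no strictly increasing curve.*

*Proof* Suppose that it contains one, and take a Whitney stratification of $H$ compatible with its image. We obtain a one-dimensional stratum $L$ and a point $y\in L$ such that $T_yL$ is spanned by a vector $u\gg0$.

The strata of dimension $k-1$ are open in $H$, and their union is dense. Hence there are points $y_j\to y$ in one such stratum $M$ at which $M$ has a unit normal $\lambda_j\ge0$. We may assume that $\lambda_j\to\lambda$. By Whitney's condition (a), or by continuity if $M=L$, we get $\langle\lambda,u\rangle=0$. This is impossible. □

Let $H_{\rm sing}$ be the set of points of $H$ near which $H$ is not a $C^1$ hypersurface.

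**Lemma 3.2** *Let $H\subset\mathbb R^k$ be closed and definable, with empty interior and no strictly increasing curve. Suppose that $H_{\rm sing}$ has no strict chain with $N$ elements, and that every segment meets $H$ in at most $q$ components. Then $H$ has no strict chain with $N(q+1)$ elements.*

*Proof* Otherwise, split such a chain into $N$ consecutive blocks of $q+1$ elements. Choose $a_j,b_j\notin H$ such that the $j$-th block lies strictly between $a_j$ and $b_j$, and $b_j\ll a_{j+1}$. One of the boxes $Q=\{y:a_j\le y\le b_j\}$ misses $H_{\rm sing}$, since otherwise $H_{\rm sing}$ would have a strict chain with $N$ elements.

Let $c_0:[0,1]\to Q$ be a $C^1$ curve with $c_0'\gg0$ that runs from $a_j$ to $b_j$ through the points of the block. Let $c_1$ be the affine parametrization of the segment from $a_j$ to $b_j$, and put $c_s=(1-s)c_0+sc_1$ for $s\in[0,1]$.

Each $c_s$ stays in $Q$, has its endpoints outside $H$, and satisfies $c_s'\gg0$. A tangent hyperplane of $H$ contains no vector $\gg0$, because such a vector would be tangent to a strictly increasing curve in $H$. So each $c_s$ is transversal to $H$. By compactness and the implicit function theorem, the number of $t$ with $c_s(t)\in H$ is finite and independent of $s$. This number is at least $q+1$ for $s=0$ and at most $q$ for $s=1$, a contradiction. □

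**Theorem 3.3** *For every uniform collection of subsets of $\mathbb R^m$ there is an integer $N$ with the following property. If a member $S$ contains no increasing curve, then every chain in $S$ has at most $N$ elements.*

*Proof* We first bound the strict chains in the members that contain no strictly increasing curve. We argue by induction on the largest dimension $d$ of the members, for all $m$ at once. The case $d=0$ follows from (D5).

Let $d\ge1$, and decompose such a member into $C^1$ cells. Let $M$ be a cell of dimension $d$ and let $y\in M$. The space $T_yM$ contains no vector $\gg0$. Let $\pi_J$ denote the projection onto the coordinates in $J\subset\{1,\dots,m\}$. Choose a minimal nonempty set $J$ such that $\pi_J(T_yM)$ contains no vector $\gg0$. After refining the decomposition, we may assume that one set $J$ serves at all points of each $d$-dimensional cell $M$. The cells of smaller dimension are covered by the induction hypothesis.

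Put $k=|J|$. By separation, some nonzero $\lambda\in\mathbb R^J_+$ is orthogonal to $\pi_J(T_yM)$. By the minimality of $J$, every such $\lambda$ satisfies $\lambda\gg0$. The orthogonal complement of $\pi_J(T_yM)$ is therefore a line, since otherwise it would contain a nonzero point on the boundary of $\mathbb R^J_+$. Thus $\pi_J|_M$ has constant rank $k-1\le d$.

If $k=1$, one coordinate is constant on $M$, and $M$ has no strict chain with two elements. If $k\ge2$, the constant rank theorem shows that $H=\operatorname{cl}\pi_J(M)$ satisfies the hypotheses of Lemma 3.1. So neither $H$ nor $H_{\rm sing}$ contains a strictly increasing curve. Since $\dim H_{\rm sing}<k-1\le d$, the induction hypothesis bounds the strict chains in $H_{\rm sing}$. Lemma 3.2 then bounds those in $H$, and hence those in $M$. By (D5), these bounds and the number of cells are uniform. This completes the induction.

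Now consider an arbitrary chain in $S$. Color each pair of its elements by the set $J$ of coordinates in which they differ. By Ramsey's theorem, a long chain contains a long subchain of a single color $J$. This subchain lies in a slice of $S$ on which the other coordinates are fixed, and it is strict when the slice is viewed in $\mathbb R^J$. The slices form a uniform collection and contain no strictly increasing curve. The first part of the proof applies to them. □

## 4 Minimax Problem on a Compact Definable Set

In this section $X\subset\mathbb R^n$ is a compact connected definable set containing $x_1,x_2$, and $f:X\to\mathbb R^m$ is continuous and definable. Preimages under $f$ are taken in $X$. For $A\subset X$ we put

$${\downarrow}A=\{x\in X: f(x)\in f(A)-\mathbb R^m_+\}.$$

This set is compact if $A$ is compact. We call $A$ a *lower set* if $A={\downarrow}A$. A lower set is a union of fibers of $f$.

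We say that $A$ *joins* if it contains a member of $\Gamma$. By (D1), a definable set joins if and only if $x_1$ and $x_2$ lie in one of its components. It then contains a definable arc from $x_1$ to $x_2$.

For $x\in X$, let $C(x)$ be the component of $x$ in ${\downarrow}\{x\}$. The set $\{(x,z):z\in C(x)\}$ is definable by (D5). It is also closed, because a Hausdorff limit of continua is a continuum.

We call $x$ a *floor point* if $f$ is constant on $C(x)$. Since $C(x)$ is open in ${\downarrow}\{x\}$, a floor point is a local Pareto minimizer of $f$ on $X$. Let $V$ be the definable set of values of $f$ at floor points.

**Lemma 4.1**

1. *Every set $C(x)$ contains a floor point.*
2. *The chains in $V$ have bounded cardinality. The bound is uniform if $X$ and $f$ range over uniform collections.*

*Proof* 1. Let $z$ minimize $f_1+\dots+f_m$ on $C(x)$. Since $C(z)\subset C(x)$, the map $f$ is constant on $C(z)$.

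2. Suppose that $c$ is an increasing curve in $V$. By (D3), on some interval $c$ is injective and $c=f\circ z$, where $z$ is a continuous curve of floor points. For $s<t$ in this interval, $z([s,t])\subset C(z(t))$ and $f(z(s))\ne f(z(t))$. This is a contradiction, so Theorem 3.3 applies. □

The next lemma shows that, once all floor points are available, finitely many passes suffice and can be chosen optimally. The set $E$ in it need not be closed.

**Lemma 4.2** *Let $D$ be a compact definable lower set that joins. Let $E\subset D$ be a definable lower set containing $x_1$, $x_2$ and all floor points in $D$. Then there is a finite set $P\subset D$, with fewer elements than $E$ has components, such that $E\cup{\downarrow}P$ joins and every lower subset of $E\cup{\downarrow}P$ that joins contains $P$.*

*Proof* If $E$ joins, take $P=\emptyset$. Otherwise let $E_1,\dots,E_N$ be the components of $E$, and put

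$$A_i=\{x\in D: C(x)\cap\operatorname{cl}E_i\ne\emptyset\}.$$

These sets are compact, and they cover $D$ by Lemma 4.1. If $x\in E_i$, then $C(x)\subset E_i$, and $E_i$ misses $\operatorname{cl}E_j$ for $j\neq i$. Hence

$$E_i\subset A_i,\qquad A_i\cap A_j\cap E=\emptyset\quad(i\ne j). \tag{2}$$

Call $P=\{p_1,\dots,p_r\}$ a *bridge* if there are distinct indices $i_0,\dots,i_r$ such that $x_1\in E_{i_0}$, $x_2\in E_{i_r}$ and $p_k\in A_{i_{k-1}}\cap A_{i_k}$ for every $k$.

Every $K\in\Gamma_D$ contains a bridge, because it is connected and is covered by the closed sets $K\cap A_i$. Conversely, if $P$ is a bridge, the union of the sets $E_{i_k}$ and $C(p_k)$ is connected and definable. So $E\cup{\downarrow}P$ joins.

The bridges form a nonempty compact family. Choose a bridge $P$ that minimizes $\omega$, and let $A\subset E\cup{\downarrow}P$ be a lower set that joins. Then $A$ contains a bridge $P'$. By (2), $P'$ misses $E$, so $P'\subset{\downarrow}P$. By (1) and the choice of $P$, we get $P\subset{\downarrow}P'\subset A$. □

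The following lemma will be used to discard the unnecessary part of a layer of values.

**Lemma 4.3** *Let $G\subset X$ be a definable union of fibers of $f$ containing $x_1,x_2$. Let $T\subset\mathbb R^m\setminus f(G)$ be definable. For $T'\subset T$ put $Z(T')=G\cup f^{-1}(T')$. If $Z(T)$ joins, there is a definable $T'\subset T$ such that $Z(T')$ joins and $Z(T'\setminus\{y\})$ does not join for any $y\in T'$.*

*Proof* Choose a definable arc $K\in\Gamma$ in $Z(T)$. Replacing $T$ by $T\cap f(K)$, we may assume that $\dim T\le1$. Let $G_1,\dots,G_N$ be the components of $G$.

By triangulation and (D4), partition $T$ into finitely many points and *edges* with the following properties. Each edge $I$ is open in $T$ and is obtained from an arc by deleting its endpoints. Over $I$, the map $f$ is trivial, compatibly with the sets $\operatorname{cl}G_i$. Mark a point $y_I$ in each edge.

There are finitely many unions of points of the partition, edges and marked points. Among those for which $Z(T')$ joins, choose a minimal one $T'$.

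Suppose that $Z(T'\setminus\{y\})$ joins for some $y\in T'$. By minimality, $y$ belongs to an edge $I\subset T'$. Put $T_0=T'\setminus I$. Again by minimality, $Z(T_0\cup\{y_I\})$ does not join. It therefore carries a continuous function $\chi$ with values in $\{0,1\}$ such that $\chi(x_1)\ne\chi(x_2)$. We obtain a contradiction by extending $\chi|_{Z(T_0)}$ continuously to $Z(T'\setminus\{y\})$.

In the trivialization, each component of $f^{-1}(I\setminus\{y\})$ has the form $U=I'\times F$. Here $I'$ is a component of $I\setminus\{y\}$, and $F$ is a component of the fiber. Let $v$ be the endpoint of $I'$ other than $y$, and put $U_v=\operatorname{cl}U\cap f^{-1}(v)$. This set is the decreasing intersection of the continua $\operatorname{cl}(I''\times F)$, as the interval $I''\subset I'$ shrinks to $v$. So it is a continuum. Since $Z(T_0)$ is a union of fibers, $U_v$ is either contained in it or disjoint from it.

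Suppose that $U$ meets $\operatorname{cl}G_i$. Then $I\times\{u\}\subset\operatorname{cl}G_i$ for some $u\in F$, so both $\{y_I\}\times F$ and $U_v$ meet $\operatorname{cl}G_i$. Consequently $\chi$ has the same value on $G_i$ as on $\{y_I\}\times F$. It also has this value on $U_v$ if $U_v\subset Z(T_0)$.

We can therefore give $U$ a constant value that agrees with $\chi$ on every $G_i$ whose closure meets $U$, and on $U_v$ if $U_v\subset Z(T_0)$. Since $I$ is open in $T$ and $f$ takes no value in $I$ on $Z(T_0)$, we have

$$U\cap\operatorname{cl}Z(T_0)\subset\operatorname{cl}G,\qquad \operatorname{cl}U\cap Z(T_0)\subset U_v .$$

Moreover, none of the finitely many sets $U$ meets the closure of another. Hence the extension is continuous. □

We can now prove the main result of this section.

**Theorem 4.4** *For every definable $K_0\in\Gamma_X$ there is a definable arc $\hat K\preceq K_0$, with endpoints $x_1,x_2$, which is a solution in $\Gamma_X$. All but finitely many points of $\Phi(\hat K)$ are values of local Pareto minimizers of $f$ on $X$. If $X$, $f$ and $K_0$ range over uniform collections, then $\hat K$ can be chosen in a uniform collection.*

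*Proof* Call a pair $(B,D)$ of definable lower sets *admissible* if

- $D$ is compact and joins;
- $B$ contains $x_1,x_2$ and is contained in every lower subset of $D$ that joins.

The pair $({\downarrow}\{x_1,x_2\},{\downarrow}K_0)$ is admissible, and we start from it.

Given an admissible pair, let $W$ be the set of floor points in $D\setminus B$. Let $h(B,D)$ be the largest cardinality of a chain in $f(W)$, which is finite by Lemma 4.1. Apply Lemma 4.2 with $E=B\cup{\downarrow}W$, and put

$$B_1=B\cup{\downarrow}P,\qquad D_1=B_1\cup{\downarrow}W .$$

Then $D_1\subset D$, the set $D_1$ joins, and

$$\text{every lower subset of }D_1\text{ that joins contains }B_1. \tag{3}$$

Suppose first that $W=\emptyset$, so that $D_1=B_1$. Choose a definable arc $\hat K\subset D_1$ from $x_1$ to $x_2$. If $K\in\Gamma_X$ and $K\preceq\hat K$, then (3) gives ${\downarrow}K=B_1={\downarrow}\hat K$. Thus $\hat K$ is a solution.

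Suppose now that $W\ne\emptyset$, and put

$$T=\operatorname{Max}f(W)\setminus f(B_1),\qquad G=D_1\setminus f^{-1}(T).$$

Every $y\in T$ is maximal in $f(D_1)$. Indeed, let $y\le f(x)$ with $x\in D_1$. Then $x\notin B_1$, so $y\le f(x)\le f(w)$ for some $w\in W$, and equality holds throughout. It follows that $Z(T')=G\cup f^{-1}(T')$ is a lower set for every $T'\subset T$.

Since $Z(T)=D_1$ joins, we may take $T'$ as in Lemma 4.3. A lower subset of $Z(T')$ that joins must meet $f^{-1}(y)$ for every $y\in T'$, and so it contains these fibers. Choose a definable arc $K\in\Gamma$ in $Z(T')$, and put

$$B'=B_1\cup{\downarrow}f^{-1}(T'),\qquad D'={\downarrow}K .$$

By (3) and the preceding observation, $(B',D')$ is admissible. Moreover $B\subset B'$ and $D'\subset D$.

A value in $\operatorname{Max}f(W)$ belongs either to $f(B_1)\cup T'$ or to $T\setminus T'$. Its fiber is contained in $B'$ in the first case and misses $D'$ in the second. Hence the floor points in $D'\setminus B'$ have their values in $f(W)\setminus\operatorname{Max}f(W)$. Every longest chain in $f(W)$ ends in $\operatorname{Max}f(W)$, so

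$$h(B',D')<h(B,D).$$

After finitely many rounds we reach the case $W=\emptyset$. We obtain a solution $\hat K\subset{\downarrow}K_0$.

The frontier $\Phi(\hat K)$ is the set of maximal values of $f$ on the final set $B_1$. It is therefore contained in the union of $\{f(x_1),f(x_2)\}$, the finite sets $f(P)$ and the sets $T'\subset V$ chosen in the successive rounds. This proves the second assertion.

For uniform data, Lemma 4.1 bounds the number of rounds. Each round uses only operations listed in (D5) and the choice of a set $P$ of bounded cardinality. This proves the last assertion. □

## 5 Two and Three Objectives

Theorem 4.4 produces some regular solutions. In this section we ask whether every optimal frontier is that of a regular solution. With two objectives it is.

**Theorem 5.1** *Let $X$ and $f$ be as in Section 4, with $m=2$. There is a uniform collection $\mathcal A\subset\Gamma_X$ of definable arcs such that every $K\in\Gamma_X$ satisfies $K'\preceq K$ for some $K'\in\mathcal A$. In particular, every solution in $\Gamma_X$ has the same frontier as a member of $\mathcal A$.*

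*Proof* Let $Y_t$ be the set of local minimizers of $f_2$ on the fiber $f_1^{-1}(t)$. A function on a separable metric space has at most countably many local minimum values. So the definable set $f_2(Y_t)$ is finite, and $f_2$ is constant on each component of $Y_t$.

Let $f_1(x)=t$, and minimize $f_2$ on the component of $x$ in $\{f_1=t,\ f_2\le f_2(x)\}$. That component is relatively open, so the minimizer belongs to $Y_t$. Therefore $C(x)$ contains a whole component of $Y_t$.

Apply (D4) to $f_1$ on $\bigcup_tY_t$, and then use (D3). We obtain a subdivision $t_0<\dots<t_r$ of the interval $f_1(X)$ and finitely many continuous definable sections $\sigma$ of $f_1$, which we call *rails*, with the following properties.

- The domain of a rail is an interval $[t_{i-1},t_i]$ or a single point $t_i$.
- For rails over the same interval, the functions $f_2\circ\sigma$ are totally ordered.
- For every $x\in X$, some rail satisfies $\sigma(f_1(x))\in C(x)$. If $f_1(x)$ is one of the $t_i$, this rail can be chosen with a one-point domain.

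A path $\alpha$ *visits* $\sigma$ at time $s$ if $\sigma(f_1(\alpha(s)))$ is defined and belongs to $C(\alpha(s))$. The set of such times is closed. A *piece* is either a set $C(x)$ or the image under a rail of a closed, possibly degenerate, interval.

Let $\alpha:[a,b]\to X$, with $a<b$, visit at most $k$ rails at times in $(a,b)$. We claim that $\alpha(a)$ and $\alpha(b)$ lie in a connected union of at most $3(2^k-1)$ pieces contained in ${\downarrow}\alpha([a,b])$. The claim is vacuous for $k=0$, and we argue by induction.

If a one-point rail is visited in $(a,b)$, call it $\sigma$ and let $\Sigma$ be its image. Otherwise $f_1(\alpha((a,b)))$ lies in a single open interval of the subdivision. In that case let $\sigma$ be the lowest rail visited in $(a,b)$, and put $\Sigma=\sigma(f_1(\alpha([a,b])))$. In both cases $\Sigma\subset{\downarrow}\alpha([a,b])$. In the second case this holds because at each time in $(a,b)$ the path visits a rail that is at least as high as $\sigma$.

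Let $s_0\le s_1$ be the first and last times in $[a,b]$ at which $\sigma$ is visited. The set

$$C(\alpha(s_0))\cup\Sigma\cup C(\alpha(s_1))$$

is connected. The restrictions of $\alpha$ to $[a,s_0]$ and $[s_1,b]$, when these intervals are nondegenerate, visit at most $k-1$ rails at interior times. The claim follows.

Now let $K\in\Gamma_X$. Since $X$ is locally path connected, there are paths $\alpha_j$ in $X$ from $x_1$ to $x_2$ that stay within distance $1/j$ of $K$. The claim gives sets $K_j\in\Gamma_X$, each made of a bounded number of pieces. Pass to a subsequence along which the types of the pieces are fixed, and the points and intervals defining them converge.

Let $K^*$ be the union of the pieces defined by the limits. Then $K^*\subset{\downarrow}K$. Since $x\mapsto C(x)$ has closed graph, $K^*$ contains every Hausdorff limit of the sets $K_j$, and so it joins. All sets $K^*$ obtained in this way belong to one definable family. By (D5), we can choose connecting arcs in them uniformly. □

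With three objectives, Theorem 5.1 fails even for polynomials.

**Example 5.2** Write the points of $\mathbb R^3$ as $x=(s,t,z)$, and let $x_1=(-2,0,0)$, $x_2=(2,0,0)$. Put

$$g(x)=(\|x\|^2-1)^2(\|x-x_1\|^2-1)(\|x-x_2\|^2-1),\qquad \ell(s,t)=(s,\,t,\,-s-t),$$

$$f(x)=g(x)e+\varepsilon\,\ell(s,t).$$

We take $\varepsilon>0$ so small that $\varepsilon|\ell_i|\le1+\frac12\max\{g,0\}$ on $\mathbb R^3$ for each $i$. The map $f$ is coercive. It satisfies (PS), because $s_f\ge\|\nabla g\|-2\varepsilon\to\infty$ at infinity.

It also satisfies (G′). Since $g(x_j)=-135$, we have $f(x_j)\le-134e$. Every $K\in\Gamma$ meets the plane $s=0$, on which $g\ge0$ and hence $f\ge-e$. If some $f_i(x)<-100$, then $g(x)<-99$ and $f(x)\le-98e$, so $f(x)$ is not weakly maximal in $f(K)$. Thus (G′) holds with $\gamma=34$.

The set $\{g\le0\}$ consists of the unit sphere $\mathbb S$ and the closed unit balls about $x_1$ and $x_2$. These balls touch $\mathbb S$ at $(\pm1,0,0)$, and $g<0$ exactly in their interiors.

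Let $L$ be any continuum in the closed unit disk of the $(s,t)$-plane that contains $(\pm1,0)$ and has no proper subcontinuum containing both points. Let $K_0$ consist of the lift of $L$ to the upper hemisphere and the two segments joining $x_1,x_2$ to the points of tangency.

Suppose that $K\preceq K_0$. Since $f_1+f_2+f_3=3g$, we have $K\subset\{g\le0\}$. If $x\in K\cap\mathbb S$ and $f(x)\le f(x')$ with $x'\in K_0$, then $g(x')=0$. So $x'\in\mathbb S$ and $f(x)=f(x')$, which shows that $x$ projects into $L$.

Define a continuous map $\pi$ on $\{g\le0\}$ by projecting $\mathbb S$ onto the disk and sending each ball to the corresponding point $(\pm1,0)$. Then $\pi(K)$ is a subcontinuum of $L$ containing $(\pm1,0)$. Hence $\pi(K)=L$. The values of $f$ on $K\cap\mathbb S$ maximize the sum of the coordinates on $f(K)$, so

$$\Phi(K)\cap\{y^1+y^2+y^3=0\}=\varepsilon\,\ell(L).$$

The family $\{K\in\Gamma:K\preceq K_0\}$ is compact, and by (1) a minimizer $\hat K$ of $\omega$ on it is a solution. Thus an affine copy of every such $L$ is a plane section of an optimal frontier of this one polynomial map.

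In particular, let $L$ be the closure of

$$\big([-1,0]\cup[1/\pi,1]\big)\times\{0\}\ \cup\ \big\{\big(s,\tfrac12\sin\tfrac1s\big):0<s\le1/\pi\big\}.$$

Every $K\in\Gamma$ with $\Phi(K)=\Phi(\hat K)$ maps continuously onto $L$, which is not path connected. So no such $K$ is the image of a path.

Definability cannot be replaced by smoothness, even for one objective.

**Example 5.3** Let $L$ be the last continuum above, and let $\Delta_1,\Delta_2$ be the open unit disks about $x_1=(-2,0)$ and $x_2=(2,0)$. Choose nonnegative functions $g_1,g_2\in C^\infty(\mathbb R^2)$ as follows. The function $g_1$ vanishes exactly on $L\cup\operatorname{cl}\Delta_1\cup\operatorname{cl}\Delta_2$ and equals $\|x\|^2$ outside a large disk. The function $g_2$ is positive exactly on $\Delta_1\cup\Delta_2$.

Then $f=g_1-g_2$ is coercive and satisfies (G′) and (PS). Its minimax value is $0$, but no path joins $x_1$ to $x_2$ in $\{f\le0\}$.

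## 6 An Optimal Path Theorem for Vector-valued Functions

We return to the problem on the whole space. To apply Theorem 4.4, we must show that nothing is lost by working in a ball. The first lemma is the usual pseudogradient construction (see [13]).

**Lemma 6.1** *Let $f\in C^1$, and let $F$ be a closed set, not containing $x_1$ or $x_2$, on which $s_f\ge\delta>0$. There is a flow $\eta_t$ on $\mathbb R^n$, with speed at most $1$, that fixes $x_1,x_2$ and has the following properties. Every $f_i$ is nonincreasing along trajectories, and its derivative along the flow is at most $-\delta/2$ at the points of $F$.*

*Proof* For $x\in F$, let $v$ be the element of least norm in the convex hull of the gradients. Then $u=-v/\|v\|$ satisfies $f'(x)u\le-\delta e$. Hence $f'(\cdot)u\le-\frac\delta2e$ on a neighborhood of $x$ that avoids $x_1,x_2$. Combine these constant fields, and the zero field on $\mathbb R^n\setminus F$, by a smooth partition of unity. □

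**Lemma 6.2** *Suppose that $f$ is coercive, or that $f\in C^1$ satisfies (G′) and (PS). For every $K_0\in\Gamma$ there is a closed ball $X\supset K_0$ such that every $K\in\Gamma$ with $K\preceq K_0$ satisfies $K'\preceq K$ for some $K'\in\Gamma_X$.*

*Proof* If $f$ is coercive, all the sets $K\preceq K_0$ lie in one ball. In the other case put

$$\mu(x)=\min_i\big(f_i(x)-\max\{f_i(x_1),f_i(x_2)\}\big).$$

Condition (G′) says that $\mu(x)\ge\gamma$ whenever $f(x)\in\operatorname{WMax}f(K)$ for some $K\in\Gamma$. By (PS) there are $R>\max\{\|x_1\|,\|x_2\|\}$ and $\delta>0$ such that $s_f\ge\delta$ on $F=\{\|x\|\ge R,\ \mu\ge0\}$. Take the flow of Lemma 6.1, and put

$$M=\max_{\mathbb B_R}|\mu|,\qquad \rho=R+2M/\delta+1 .$$

Given $K\in\Gamma$, choose $\tau>2\max_K|\mu|/\delta$ and put $K_1=\eta_\tau(K)$. Then $K_1\in\Gamma$ and $K_1\preceq K$. A trajectory from $K$ that has $\mu\ge0$ at time $\tau$ cannot have stayed in $F$ throughout, so it has met $\mathbb B_R$. It has spent at most time $2M/\delta$ outside that ball since last leaving it. Therefore

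$$x\in K_1,\ \|x\|\ge\rho\ \Longrightarrow\ \mu(x)<0. \tag{4}$$

Put $O=f(K_1)-\operatorname{int}\mathbb R^m_+$. We claim that $f(\Omega)\subset O$ for every component $\Omega$ of the open set $\{\mu<\gamma\}$ that meets $K_1$. By (G′), $f(K_1\cap\Omega)\subset O$. If the claim were false, some path in $\Omega$ starting on $K_1$ would leave $f^{-1}(O)$ for the first time at a point $z$. Adjoin this path, up to $z$, to $K_1$. We obtain a member of $\Gamma$ whose values lie in $\operatorname{cl}O$, and among these $f(z)\notin O$ is weakly maximal. Since $\mu(z)<\gamma$, this contradicts (G′).

The compact set $S=\{\|x\|=\rho,\ \mu\le0\}$ meets only finitely many components $\Omega_1,\dots,\Omega_k$ of $\{\mu<\gamma\}$. Choose continua $Q_j$ with $S\cap\Omega_j\subset Q_j\subset\Omega_j$. Let $X$ be a closed ball containing $K_0$, $\mathbb B_\rho$ and all the $Q_j$. These choices do not depend on $K$. Put

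$$K_2=(K_1\cap\mathbb B_\rho)\cup\bigcup\{Q_j:\Omega_j\cap K_1\ne\emptyset\}.$$

By the claim, $f(K_2)\subset f(K_1)-\mathbb R^m_+$. It remains to show that $x_1$ and $x_2$ lie in one component $K'$ of the compact set $K_2$.

If they did not, some continuous $\chi:K_2\to\{0,1\}$ would separate them. By (4), the set $K_1\cap\{\|x\|\ge\rho\}$ is covered by the components of $\{\mu<\gamma\}$. Give its points in $\Omega_j$ the value of $\chi$ on $Q_j$, and give its other points the value $0$. This function is continuous and agrees with $\chi$ on $K_1\cap\{\|x\|=\rho\}$. Together with $\chi|_{K_1\cap\mathbb B_\rho}$ it disconnects $K_1$, a contradiction. □

We now state the main result of the paper.

**Theorem 6.3** (Optimal Path Theorem) *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, with definable restrictions to closed balls. Suppose that $f$ is coercive, or that $f\in C^1$ satisfies (G′) and (PS).*

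1. *For every definable $K_0\in\Gamma$, for instance the segment from $x_1$ to $x_2$, there is a definable arc $\hat K\preceq K_0$ from $x_1$ to $x_2$ that solves (MinMax). It has finite length, and $\Phi(\hat K)$ is a finite union of points and open arcs.*
2. *For every solution $K$ and every $\varepsilon>0$, there is a definable arc $\hat K$ that solves (MinMax) and satisfies*
$$\Phi(\hat K)\subset\Phi(K)+\varepsilon e-\mathbb R^m_+,\qquad \Phi(K)\subset\Phi(\hat K)+\varepsilon e-\mathbb R^m_+ .$$
3. *If $m=2$, every solution has the same frontier as a definable arc.*
4. *If $f\in C^1$ and $K$ is a solution, every point of $\Phi(K)\setminus\{f(x_1),f(x_2)\}$ is the value of $f$ at a critical point in $K$.*

*The theorem applies to every real-analytic $f$ that is coercive or satisfies (G′) and (PS). The arcs are then piecewise analytic.*

*Proof* 1. Take $X$ from Lemma 6.2 and $\hat K\preceq K_0$ from Theorem 4.4. Let $K\in\Gamma$ satisfy $K\preceq\hat K$. There is $K'\in\Gamma_X$ with $K'\preceq K\preceq\hat K$. Since $\hat K$ is a solution in $\Gamma_X$, we get $\hat K\preceq K'\preceq K$. So $\hat K$ is a solution in $\Gamma$. The length is finite by (D5), and the frontier is a definable set of dimension at most one.

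2. Choose polygonal arcs $K_j\in\Gamma$ within distance $1/j$ of $K$. Let $K_0$ be a closed ball containing all of them, and take $X$ from Lemma 6.2. As in part 1, there are definable arcs $\hat K_j\in\Gamma_X$ with $\hat K_j\preceq K_j$ that are solutions in $\Gamma$. Along a subsequence they converge in the Hausdorff distance to some $K_\infty\in\Gamma$, and $K_\infty\preceq K$. Since $K$ is a solution, $\Phi(K_\infty)=\Phi(K)$. By the uniform continuity of $f$ on $X$, both inclusions hold for the terms $\hat K_j$ of this subsequence with $j$ large.

3. Apply Theorem 5.1 in a closed ball containing the given solution.

4. Let $y\in\Phi(K)\setminus\{f(x_1),f(x_2)\}$, and suppose that the compact set $F=K\cap f^{-1}(y)$ contains no critical point. The flow of Lemma 6.1 gives $\eta_1(K)\preceq K$, and hence $K\preceq\eta_1(K)$. Thus $y\le f(\eta_1(x))\le f(x)$ for some $x\in K$. Since $y$ is maximal, $x\in F$. But then $f(\eta_1(x))\ll y$, a contradiction.

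For analytic $f$ we use the structure of globally subanalytic sets. □

Under (G′), neither $f(x_1)$ nor $f(x_2)$ belongs to $\Phi(K)$. So in the $C^1$ case the whole frontier of the optimal path consists of critical values, whereas [3, Theorem 4.3] provides one critical value in its closure. Example 5.2 shows that for $m=3$ the approximation in part 2 cannot be replaced by equality.

For polynomials the result is uniform in the coefficients.

**Corollary 6.4** *For all $n,m,d$ there is a constant $\kappa$ with the following property. Let $f:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most $d$, and let $X$ be a closed ball of radius $R$ containing $x_1,x_2$. Then some semialgebraic arc of length at most $\kappa R$ is a solution in $\Gamma_X$, and its frontier has at most $\kappa$ components. If $X$ contains every $x$ with $f(x)\in f([x_1,x_2])-\mathbb R^m_+$, this arc solves (MinMax).*

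*Proof* After a translation and a dilation, we may assume that $X=\mathbb B_1$. The maps $f|_X$ and the segments $K_0=[x_1,x_2]$ then form semialgebraic families. The first assertion follows from Theorem 4.4 and (D5). Under the last hypothesis, every $K\preceq\hat K$ belongs to $\Gamma_X$, because $\hat K\preceq K_0$. □

When $m=1$, the set $V$ is finite, and the existence part of Theorem 6.3 reduces to the path connectedness of the components of a definable sublevel set. For general $m$, Theorem 3.3 takes the place of this finiteness.

Theorem 4.4 extends to the order given by any pointed polyhedral cone $\{y:Ay\ge0\}$, on replacing $f$ by $Af$. We do not know whether it holds for the Lorentz cone. Our proof does not extend to that case, because Theorem 3.3 fails for it. Indeed, the helicoid

$$\{(r\cos\theta,\,r\sin\theta,\,\theta):1<r<2,\ 0<\theta<1\}$$

has no nonzero tangent vector in the cone $\{y^3\ge\|(y^1,y^2)\|\}$, but it contains arbitrarily long chains with $r$ close to $1$.
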